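# Global Convergence of a Trust Region Interior Point Method without Bounded Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Byrd, Gilbert and Nocedal for their trust region interior point method for inequality constraints assumes that the Hessian approximations $B_k$ are bounded. We remove this assumption and keep their other smoothness and boundedness assumptions. For exact Hessians with least squares multipliers, the whole theorem holds with no hypothesis on $B_k$. For general matrices with $\|B_k\|\le b_k$, where $b_k\ge1$ is nondecreasing, and for bounded trust region radii, it holds with stationarity along a subsequence provided $\sum_{j\le k}1/b_j$ is not $O(\ln 2b_k)$. This condition is also necessary when steps may be inexact, as the method allows. Thus growth $o(k)$ is harmless, but linear growth is not. For bounded matrices and radii we obtain an iteration bound that is polynomial in the inverse barrier parameter and needs no constraint qualification. Two safeguards relax the growth condition to $\sum 1/b_k=\infty$, which is again necessary, and replace linear independence by the Mangasarian–Fromovitz condition.

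**Key-words:** Barrier method, global convergence, nonlinear programming, penalty parameter, quasi-Newton method, trust region method, unbounded Hessians.

## 1 Introduction

Interior point methods that take sequential quadratic programming steps inside a trust region have become a standard tool for large nonlinear programs. Byrd, Gilbert and Nocedal [1] analyzed such a method for the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$. For a given $\mu>0$, their Algorithm I is applied to the barrier problem

$$\min\ \varphi(x,s)\equiv f(x)-\mu\sum_{i=1}^m\ln s^{(i)}\quad\text{subject to}\quad r(x,s)\equiv g(x)+s=0. \tag{1.2}$$

Their main result [1, Theorem 4.3] leaves three possibilities. The iterates approach stationarity of the constraint violation, or they become feasible with a limit point at which the active gradients are dependent, or they approach stationarity of (1.2).

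When the data are smooth and the iterates stay in a compact set, all the assumptions of that theorem are automatic except one: the approximations $B_k$ to the Hessian of the Lagrangian must be bounded. Quasi-Newton updates do not guarantee this. Neither do exact Hessians, because multiplier estimates can diverge in the first two of the three situations. For instance, if $f(x)=x$ and $g(x)=x^2+1$, the least squares multiplier is $(\mu s-2x)/(4x^2+s^2)$, which is unbounded near the stationary point $(x,s)=(0,0)$ of the violation.

In this paper we determine how fast the matrices may grow. Let $b_k$ be nondecreasing with $b_k\ge\max(1,\|B_k\|)$, and put $U_k=\sum_{j=0}^k1/b_j$. The decisive condition is

$$\sup_k\ \frac{U_k}{\ln(2b_k)}=\infty. \tag{G}$$

It holds if $b_k=o(k)$ and fails if $b_k=k+1$. Under the remaining assumptions of [1], we prove the following.

1. For the unmodified algorithm, the first two situations need no hypothesis on $B_k$. In the third, (G) and bounded radii give stationarity along a subsequence (Theorem 4.2). For exact Hessians with least squares multipliers, the theorem of [1] holds in full (Corollary 4.3).
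2. For bounded radii the result has a quantitative form, with polynomial dependence on $1/\mu$ and no constraint qualification (Theorem 4.4).
3. With two safeguards, $U_k\to\infty$ is enough, and only failure of the Mangasarian–Fromovitz condition can produce the second situation (Theorem 5.1).
4. Both growth conditions are necessary, given the inexact steps that the algorithms allow (Theorem 6.1).

The difficulty is that $B_k$ enters the update of the penalty parameter. This parameter may therefore diverge even on a regular problem, and each increase lets the algorithm give back earlier progress. We control the loss with a merit function whose penalty term is logarithmic for large values (Lemma 4.10). This is the origin of the logarithm in (G).

### 1.1 Relation to earlier work

Without constraints, Powell [12] proved subsequential convergence of trust region methods when $\|B_k\|$ grows linearly. Yuan [14] extended this to convex composite functions, which include exact penalty functions with a fixed parameter. Toint [13] weakened the condition to $U_k\to\infty$, over a convex feasible set. Complexity bounds for growing matrices were obtained by Leconte and Orban [10] and by Diouane, Habiboullah and Orban [7]. We borrow from this literature the comparison of the radius with $1/b_k$. In these works the function being decreased is fixed, and Theorem 6.1 shows that their conditions do not carry over to Algorithm I.

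The method of [1] was implemented in [2], and related methods are analyzed in [4, 8, 11]. We know of no convergence theorem for this family that allows unbounded matrices. Line search interior methods whose exceptional feasible limits violate the Mangasarian–Fromovitz condition are known [3, 6]. What Theorem 5.1 adds is that this guarantee holds under the weakest possible growth condition.

Hinder and Ye [9] observed that arguments which bound the slacks through the value of the barrier function, as [1] does, give estimates exponential in $1/\mu$. They designed a different method, which finds an approximate Fritz John point from a strictly feasible start with $O(\mu^{-7/4})$ trust region subproblems. Our exponents are larger, but they apply to Algorithm I itself.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $e$ is the vector of ones, $S=\operatorname{diag}(s)$, and the columns of $A(x)$ are the constraint gradients. A subscript $k$ denotes evaluation at $z_k=(x_k,s_k)$. We set

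$$J_k=\begin{pmatrix}A_k\\S_k\end{pmatrix},\qquad \theta_k=\|J_kr_k\|,\qquad q_k=\nabla f_k+\mu A_kS_k^{-1}e .$$

The point $z_k$ is stationary for (1.2) when $r_k=0$ and $q_k=0$. The smallest singular value of $J_k$ is $\sigma_k$, so that $\sigma_k\ge\min_is_k^{(i)}$. For a step $d=(d_x,d_s)$ and a radius $\Delta$ we write $|d|_k=\|(d_x,S_k^{-1}d_s)\|$ and $\bar\Delta=\min(1,\Delta)$. Finally, $b_k^-$ is a nondecreasing sequence with $1\le b_k^-\le b_k$ and $B_k\succeq-b_k^-I$.

## 2 Algorithm for the Barrier Problem

We recall the method as it is stated in the report version of [1]. It uses constants $\xi,\eta,\rho,\tau,\zeta\in(0,1)$ and $\beta,\gamma_1,\gamma_2>0$, and any norm $\|\cdot\|_T$. Let $\gamma_T\in(0,1)$ satisfy $\gamma_T\|u\|\le\|u\|_T\le\|u\|/\gamma_T$. The merit function is $\Phi(z;\nu)=\varphi(z)+\nu\|r(z)\|$, with value $+\infty$ unless $s>0$. The change in $\varphi$ is modeled by

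$$M_k(d)=\nabla f_k^\top d_x+\tfrac12d_x^\top B_kd_x-\mu e^\top S_k^{-1}d_s+\tfrac\mu2\|S_k^{-1}d_s\|^2 .$$

### 2.1 The vertical step

Given a radius $\Delta$, put $\tilde\Delta=\xi\Delta$. The vertical step $v$ approximately solves

$$\min\|r_k+A_k^\top v_x+v_s\|\quad\text{s.t.}\quad\|(v_x,\max(\beta,\tilde\Delta)S_k^{-1}v_s)\|_T\le\tilde\Delta. \tag{2.1}$$

Its reduction of the objective is denoted by $\mathrm{vpred}$. The *range space condition* requires $v=(A_kw,S_k^2w)$ for some $w$ whenever (2.1) has a solution of this form. In addition, $\mathrm{vpred}$ must be at least $\gamma_1$ times the best reduction available along $-(A_kr_k,S_k^2r_k)$. By [1, Lemma 2.2],

$$\|r_k\|\,\mathrm{vpred}\ge\frac{\gamma_1}2\theta_k\min\Big(\gamma_T,\frac{\gamma_T\tilde\Delta}{\max(1,\beta)},\frac{\theta_k}{\|J_k\|^2}\Big). \tag{2.2}$$

### 2.2 The horizontal step

The total step is $d=v+h$, where

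$$A_k^\top h_x+h_s=0,\qquad\|(h_x,Dh_s)\|_T\le\hat\Delta,\qquad D=\max(\beta,\Delta)S_k^{-1},$$

and $(1-\xi)\Delta\le\hat\Delta\le\Delta$. In [1] one also asks that $\|(d_x,Dd_s)\|_T\le\Delta$. Our convergence results do not need this restriction, and our examples satisfy it.

Let $Z_k=(Z_x^\top\ Z_s^\top)^\top$ be a basis of the null space of $(A_k^\top\ I)$, with singular values in a fixed interval $[\gamma_Z^{-1},\gamma_Z]$. Put $p=-Z_k^\top\nabla M_k(v)$. The reduction $\mathrm{hpred}=M_k(v)-M_k(d)$ must be at least $\gamma_2$ times the best one available along $Z_kp$. By [1, Lemma 2.3],

$$\mathrm{hpred}\ge\frac{\gamma_2}2\|p\|\min\Big(\frac{\gamma_T\hat\Delta}{\|Z_x^\top Z_x+Z_s^\top D^2Z_s\|^{1/2}},\frac{\|p\|}{\|Z_x^\top B_kZ_x+\mu Z_s^\top S_k^{-2}Z_s\|}\Big). \tag{2.3}$$

### 2.3 The complete iteration

For a penalty parameter $\nu$, the predicted and actual reductions are

$$\mathrm{pred}=\nu\,\mathrm{vpred}-M_k(d),\qquad\mathrm{ared}=\Phi(z_k;\nu)-\Phi(z_k+d;\nu).$$

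**Algorithm I.** Choose $x_0$, $s_0>0$, a symmetric $B_0$, $\nu_{-1}>0$ and $\Delta=\Delta_{-1}>0$. Set $k=0$.

1. Compute the vertical step $v$.
2. Compute the total step $d=v+h$.
3. Let $\nu=\nu_{k-1}$ if this value satisfies
$$\mathrm{pred}\ge\rho\nu\,\mathrm{vpred},\quad\text{that is,}\quad(1-\rho)\nu\,\mathrm{vpred}\ge M_k(d). \tag{2.4}$$
Otherwise let $\nu$ be the larger of $1.5\nu_{k-1}$ and the least value satisfying (2.4).
4. If $\mathrm{ared}<\eta\,\mathrm{pred}$, or if $d_s\ge-\tau s_k$ fails, replace $\Delta$ by $\zeta\Delta$ and return to 1.
5. Set $\nu_k=\nu$, $\Delta_k=\Delta$, $x_{k+1}=x_k+d_x$ and $s_{k+1}=\max(s_k+d_s,-g_{k+1})$. Choose a symmetric $B_{k+1}$ and a new radius $\Delta\ge\Delta_k$. Increase $k$ and return to 1.

We write $\mathrm{pred}_k$ and $\mathrm{vpred}_k$ for the values at the accepted step. We say that *the radii are bounded* if all trial radii have a common upper bound.

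Step 5 gives $r_k\ge0$ for $k\ge1$. We assume that $r_0\ge0$ as well, which for asymptotic purposes amounts to discarding one iteration. The radius rule has the following consequence: if iteration $k$ accepts every trial step with radius at most $\Delta'$, then

$$\Delta_k\ge\min(\Delta_{k-1},\zeta\Delta'). \tag{2.5}$$

## 3 Well-posedness and Basic Estimates

**Assumptions 3.1.** (a) The functions $f$ and $g$ are differentiable, and $\nabla f$, $g$, $A$ are Lipschitz continuous, on an open convex set containing the iterates and trial points. (b) The sequence $\{f_k\}$ is bounded below, and $\{\nabla f_k\}$, $\{g_k\}$, $\{A_k\}$ are bounded.

These are Assumptions 4.1 of [1] without the bound on $B_k$. We mention the trial points because the model error estimate [1, Lemma 3.1] requires them.

If $\mathrm{vpred}=0$, then $v=0$ and $M_k(d)\le0$, so step 3 is well defined [1, §2.3]. At a nonstationary point only finitely many steps are rejected [1, Proposition 3.2]. Both facts concern a single iteration and need no uniform bound on $B_k$. We assume from now on that no iterate is stationary, so that the sequence is infinite.

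The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the dimensions, the constants in Assumptions 3.1, the parameters and starting data of the algorithm, an upper bound for $\mu$, and the bound on the radii when one is assumed. They do not depend on $k$, on the matrices $B_k$, or on how small $\mu$ is.

The slack update in step 5 increases neither $\varphi$ nor $\|r\|$. Hence

$$\varphi_{k+1}+\nu_k\|r_{k+1}\|\le\varphi_k+\nu_k\|r_k\|-\eta\,\mathrm{pred}_k. \tag{3.1}$$

The first lemma follows the argument of [1, Lemma 4.4].

**Lemma 3.2.** *Under Assumptions 3.1, $\|s_k\|\le C$, $\varphi_k\ge-C$ and $\sum_k\mathrm{vpred}_k\le C$. If $\{\nu_k\}$ is bounded, then it is eventually constant and the slacks are bounded away from zero.*

**Proof.** Fix $N$. Let $Q=\max(1,\max_{j\le N}\|s_j\|)$ and $\varphi_*=\inf_jf_j-\mu m\ln Q$, so that $\varphi_j\ge\varphi_*$ for $j\le N$. Define

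$$E_j=\frac{\varphi_j-\varphi_*}{\nu_{j-1}}+\|r_j\|.$$

By (3.1), (2.4) and $\nu_j\ge\nu_{j-1}$, we have $E_{j+1}\le E_j-\eta\rho\,\mathrm{vpred}_j$ for $j<N$. Thus $\|r_j\|\le E_0\le C(1+\ln Q)$. Since $\|s_j\|\le\|r_j\|+\|g_j\|$, this gives $Q\le C(1+\ln Q)$, and so $Q\le C$. The first three claims follow.

Every increase multiplies $\nu$ by at least $1.5$, so a bounded $\{\nu_k\}$ is eventually constant. Then $\varphi_k$ is bounded above by (3.1). As $f_k$ is bounded below and $s_k$ is bounded above, no slack can approach zero. □

Since the slacks may approach zero in general, we use scaled measures of stationarity:

$$t_k=\max(1,\|S_k^{-1}\|),\qquad\pi_k=\|q_k\|/t_k,\qquad\kappa_k=\max(\pi_k,\|r_k\|).$$

Note that $0<\kappa_k\le C$.

**Lemma 3.3.** *Under Assumptions 3.1, every trial step of iteration $k$ satisfies*

$$\|v_x\|+\|d_x\|\le C\Delta,\qquad\|S_k^{-1}v_s\|+\|S_k^{-1}d_s\|\le C\bar\Delta, \tag{3.2}$$

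$$\|r_k\|\,\mathrm{vpred}\ge c\,\theta_k\min(\bar\Delta,\theta_k). \tag{3.3}$$

*Moreover, there is a constant $c_0>0$ such that*

$$b_k|v|_k\le c_0\pi_k\quad\Longrightarrow\quad\mathrm{hpred}\ge c\,\pi_k\min(\bar\Delta,\pi_k/b_k), \tag{3.4}$$

$$\Delta\le c_0\quad\Longrightarrow\quad d_s\ge-\tau s_k\ \text{ and }\ \mathrm{pred}-\mathrm{ared}\le C(\nu+b_k^-)\Delta^2. \tag{3.5}$$

**Proof.** The trust region constraints give (3.2). Inequality (3.3) follows from (2.2) and $\|J_k\|\le C$.

The matrix $(I\ \ {-A_k})^\top$ is bounded and has the same range as $Z_k$. Therefore

$$\|p\|\ge c\|(I\ \ {-A_k})\nabla M_k(v)\|=c\|q_k+B_kv_x-\mu A_kS_k^{-2}v_s\|\ge c\,t_k(\pi_k-Cb_k|v|_k).$$

For small $c_0$, the hypothesis of (3.4) thus gives $\|p\|\ge ct_k\pi_k$. The two denominators in (2.3) are at most $C\max(1,\Delta)t_k$ and $Cb_kt_k^2$. On substituting, the factors $t_k$ cancel and (3.4) follows.

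For small $\Delta$, (3.2) gives $\|S_k^{-1}d_s\|\le\tau$. Now

$$\mathrm{pred}-\mathrm{ared}=\big[\varphi(z_k+d)-\varphi_k-M_k(d)\big]+\nu\big[\|r(z_k+d)\|-\|r_k+A_k^\top d_x+d_s\|\big].$$

By Taylor's theorem, the first bracket is at most $C|d|_k^2-\frac12d_x^\top B_kd_x$ and the second is at most $C\|d_x\|^2$. This proves (3.5). □

## 4 Global Analysis of Algorithm I

**Definitions 4.1.** The iterates are *asymptotically feasible* if $g_k^+\equiv\max(g_k,0)\to0$. Let $(\bar g,\bar A)$ be a limit point of $\{(g_k,A_k)\}$, and consider the columns of $\bar A$ for which $\bar g^{(i)}=0$. The limit point satisfies *LICQ* if these columns are linearly independent. It satisfies *MFCQ* if no nontrivial nonnegative combination of them vanishes.

Our main result is the following.

**Theorem 4.2.** *Let Algorithm I be applied to (1.2) under Assumptions 3.1, and suppose that*

$$\inf_{k,i}s_k^{(i)}=0\qquad\text{or}\qquad\sum_k1/b_k^-=\infty. \tag{4.1}$$

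*Then $\{s_k\}$ is bounded, $A_kr_k\to0$ and $S_kr_k\to0$. Exactly one of the following situations occurs.*

*(i) The iterates are not asymptotically feasible, $A_kg_k^+\to0$, and $\nu_k\to\infty$.*

*(ii) The iterates are asymptotically feasible, some limit point fails LICQ, and $\nu_k\to\infty$.*

*(iii) The iterates are asymptotically feasible and every limit point satisfies LICQ. This happens if and only if $\inf_k\sigma_k>0$. In this situation:*

- *(a) If the radii are bounded and (G) holds, there is a subsequence along which $q_k\to0$, the slacks are bounded away from zero, and $g_k<0$.*
- *(b) If $\{B_k\}$ is bounded, then $q_k\to0$, the slacks are bounded away from zero, and for large $k$ we have $g_k<0$ and $\nu_k$ constant.*

Theorem 4.3 of [1] is the special case in which $\{B_k\}$ is assumed bounded from the outset, and we quote (iii)(b) from it.

Condition (4.1) is weak. It holds for arbitrary positive semidefinite matrices, such as those of the BFGS method. It can also fail only when $\inf\sigma_k>0$, so the matrices need to be controlled in that case alone.

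To illustrate this, let $\lambda_k$ be the least squares multiplier, which minimizes $\|J_k\lambda+(\nabla f_k,-\mu e)\|$. The Powell symmetric Broyden (PSB) update takes for $B_{k+1}$ the symmetric matrix nearest to $B_k$ in the Frobenius norm that satisfies

$$B_{k+1}d_x=y_k\equiv\nabla f_{k+1}-\nabla f_k+(A_{k+1}-A_k)\lambda_{k+1}.$$

**Corollary 4.3.** *Let Assumptions 3.1 hold.*

1. *If $f$ and $g$ are twice continuously differentiable and $B_k=\nabla^2f(x_k)+\sum_i\lambda_k^{(i)}\nabla^2g^{(i)}(x_k)$, then Theorem 4.2 applies, and in situation (iii) the conclusions of (b) hold.*
2. *If $B_k$ is given by the PSB update and the radii are bounded, then Theorem 4.2 applies, and in situation (iii) the conclusions of (a) hold.*

**Proof.** If $\inf\sigma_k=0$, then (4.1) holds and (iii) does not occur. Otherwise $\|\lambda_k\|\le C/\sigma_k$ is bounded, as noted in [1], and the first claim follows.

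For the second, $\|y_k\|/\|d_x\|$ is bounded. The symmetric solutions of $Bd_x=y_k$ form an affine space $G_k+V_k$, where $G_k$ is the element of least Frobenius norm and is orthogonal to the subspace $V_k$. This space contains

$$\frac{y_kd_x^\top+d_xy_k^\top}{\|d_x\|^2}-\frac{(y_k^\top d_x)\,d_xd_x^\top}{\|d_x\|^4},$$

so $\|G_k\|_F\le3\|y_k\|/\|d_x\|$. (If $d_x=0$, the matrix is unchanged.) Since $B_{k+1}$ is $G_k$ plus the projection of $B_k$ on $V_k$, we get $\|B_{k+1}\|_F^2\le\|B_k\|_F^2+\|G_k\|_F^2$. Hence we may take $b_k=O(\sqrt{k+1})$, and (G) and (4.1) hold. □

The three situations have the following approximate counterparts, for $0<\epsilon\le1$:

- (T1) $\|r_j\|>\epsilon$ and $\|J_jr_j\|\le\epsilon\|r_j\|$;
- (T2) $\|r_j\|\le\epsilon$ and $\sigma_j\le\epsilon$;
- (T3) $\|r_j\|\le\epsilon$ and $\|q_j\|\le\epsilon$.

**Theorem 4.4.** *Let Assumptions 3.1 hold and let the radii be bounded.*

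1. *If $\sigma_j\ge\sigma>0$ and (T3) fails for all $j\le k$, then $U_k\le C_\sigma\mu^{-2}\epsilon^{-2}\ln(2b_k)$, where $C_\sigma$ depends also on $\sigma$.*
2. *If (T1), (T2) and (T3) all fail for all $j\le k$, then $U_k\le C\mu^{-2}\epsilon^{-16}\ln(2b_k/\epsilon)$.*

For bounded matrices $U_k$ is proportional to $k+1$, so these are polynomial bounds on the number of iterations.

We prove the two theorems through a series of lemmas, in which Assumptions 3.1 are in force. The first three concern feasibility.

**Lemma 4.5.** *Let $a_k\ge0$ satisfy $|a_{k+1}-a_k|\le L\bar\Delta_k$ for some $L>0$, $\sum a_k\min(\bar\Delta_k,a_k)<\infty$, and $\liminf a_k=0$. Then $a_k\to0$.*

**Proof.** Let $0<\epsilon\le1$. If $a_k\ge\epsilon$, then $a_k\min(\bar\Delta_k,a_k)\ge\epsilon^2\bar\Delta_k$. So the sum of $\bar\Delta_k$ over these indices is finite. Each passage of $a_k$ from above $2\epsilon$ to below $\epsilon$ contributes at least $\epsilon/L$ to that sum. There are therefore finitely many passages, and $\limsup a_k\le2\epsilon$. □

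**Lemma 4.6.** *If (4.1) holds, then $\theta_k\to0$.*

**Proof.** By (3.3) and Lemma 3.2,

$$\sum_k\theta_k\min(\bar\Delta_k,\theta_k)<\infty. \tag{4.2}$$

Suppose that $\theta_k\ge\epsilon>0$ for all large $k$. Then $\sum\bar\Delta_k<\infty$. By (3.2) and step 4,

$$s_{k+1}\ge\big(1-\min(\tau,C\bar\Delta_k)\big)s_k,$$

so the slacks are bounded away from zero. Hence (4.1) gives $\sum1/b_k^-=\infty$.

For large $k$ and $\Delta\le\min(c_0,\epsilon,1)$, (2.4) and (3.3) give $\mathrm{pred}\ge c\nu\epsilon\Delta$. On the other hand, (3.5) and $\nu\ge\nu_{-1}$ give $\mathrm{pred}-\mathrm{ared}\le C\nu b_k^-\Delta^2$. So every trial step with $\Delta\le c\epsilon/b_k^-$ is accepted. By (2.5) and the monotonicity of $b_k^-$, we obtain $\inf_kb_k^-\Delta_k>0$. This contradicts $\sum\bar\Delta_k<\infty$. Thus $\liminf\theta_k=0$.

Since $r_k\ge0$, we have $s_k=\max(s_k,-g_k)$. Comparison with step 5 gives

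$$\|s_{k+1}-s_k\|\le\|d_s\|+\|g_{k+1}-g_k\|\le C\Delta_k. \tag{4.3}$$

As $A$ and $g$ are Lipschitz continuous and $J_k$, $r_k$ are bounded, $|\theta_{k+1}-\theta_k|\le C\bar\Delta_k$. Lemma 4.5 and (4.2) complete the proof. □

**Lemma 4.7.** *If $\theta_k\to0$, then exactly one of the situations (i), (ii), (iii) occurs, and (iii) is equivalent to $\inf\sigma_k>0$.*

**Proof.** We argue as in [1, Lemmas 4.6 and 4.7]. Any limit point $(\bar g,\bar A,\bar s)$ satisfies $\bar s\ge0$, $\bar g+\bar s\ge0$ and $\bar S(\bar g+\bar s)=0$. Hence $\bar g+\bar s=\bar g^+$. It follows that $r_k-g_k^+\to0$ and $A_kg_k^+\to0$.

If $g_k^+\not\to0$, some limit point has $\bar g^{(i)}>0$ and $\bar s^{(i)}=0$. Then $\nu_k\to\infty$ by Lemma 3.2. Also $r_k\not\to0$, so $\inf\sigma_k=0$.

If $g_k^+\to0$, then $\bar s=-\bar g$. A vector $w$ satisfies $\bar Aw=0$ and $\bar Sw=0$ exactly when it gives a vanishing combination of the active columns. So $\inf\sigma_k=0$ if and only if some limit point fails LICQ. Such a limit point has a zero slack, and again $\nu_k\to\infty$. □

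We turn to stationarity. For $0<\alpha\le1$, call iteration $k$ *$\alpha$-regular* if all its trial steps satisfy

$$\mathrm{vpred}\ge\alpha|v|_k\qquad\text{and}\qquad\mathrm{vpred}\ge\alpha\min(\bar\Delta,\|r_k\|). \tag{4.4}$$

**Lemma 4.8.** *Let $0<\sigma\le1$.*

1. *Suppose the radii are bounded. If $\sigma_k\ge\sigma$, or if $\|r_k\|\ge\sigma$ and $\theta_k\ge\sigma\|r_k\|$, then iteration $k$ is $c\sigma^3$-regular.*
2. *If $\|J_kw\|\ge\sigma\|w\|$ for all $w\ge0$, then*
$$t_k\le\frac{C(1+\|q_k\|)}{\mu\sigma},\qquad\pi_k\ge c\mu\sigma\min(1,\|q_k\|). \tag{4.5}$$

**Proof.** With bounded radii, $|v|_k\le C\bar\Delta$. If $\|r_k\|\ge\sigma$ and $\theta_k\ge\sigma\|r_k\|$, then (3.3) gives $\mathrm{vpred}\ge c\sigma^3\bar\Delta$, and (4.4) follows.

Now let $\sigma_k\ge\sigma$. By (3.3), $\mathrm{vpred}\ge c\sigma\min(\bar\Delta,\sigma\|r_k\|)$. It therefore suffices to show that $|v|_k\le C\|r_k\|/\sigma$. There is a constant $c_1>0$ such that every step of scaled length at most $c_1\bar\Delta$ is feasible for (2.1). If $\|r_k\|/\sigma>c_1\bar\Delta$, the claim follows from $|v|_k\le C\bar\Delta$.

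Otherwise, let $w^*=-(J_k^\top J_k)^{-1}r_k$. The step $(A_kw^*,S_k^2w^*)$ has scaled length at most $\|r_k\|/\sigma$ and gives the value zero in (2.1), so it is a solution. By the range space condition, $v=(A_kw,S_k^2w)$ for some $w$. Since $\mathrm{vpred}\ge0$, we have $\|J_k^\top J_kw\|\le2\|r_k\|$. Hence $|v|_k=\|J_kw\|\le2\|r_k\|/\sigma$.

For the second part take $w=\mu S_k^{-1}e$, for which $J_kw=(q_k-\nabla f_k,\mu e)$. Then $\sigma\mu\|S_k^{-1}\|\le\|q_k\|+C$, which gives (4.5). □

**Lemma 4.9.** *Suppose that the radii are bounded, that iterations $0,\dots,k$ are $\alpha$-regular, and that $\kappa_j\ge\kappa>0$ for $j\le k$. Then every trial step of an iteration $j\le k$ satisfies*

$$\nu\le Cb_j/\alpha,\qquad\mathrm{pred}\ge c\alpha\kappa_j\min(\bar\Delta,\kappa_j/b_j), \tag{4.6}$$

*and the accepted step satisfies*

$$\min(\mathrm{pred}_j,\bar\Delta_j)\ge c\alpha^3\kappa^2/b_j. \tag{4.7}$$

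**Proof.** The bound on the radii is used only through $|v|_j\le C$. We have

$$M_j(d)\le M_j(v)\le C|v|_j+Cb_j|v|_j^2\le(Cb_j/\alpha)\,\mathrm{vpred}. \tag{4.8}$$

So (2.4) holds once $\nu\ge Cb_j/\alpha$. The first part of (4.6) follows from step 3 by induction on $j$.

For the second part, note that $\mathrm{pred}\ge\rho\nu_{-1}\mathrm{vpred}$ and recall that $\kappa_j\le C$. There are three cases.

- If $\kappa_j=\|r_j\|$, then (4.4) gives $\mathrm{pred}\ge c\alpha\min(\bar\Delta,\kappa_j)$, which suffices.
- If $\kappa_j=\pi_j$ and $b_j|v|_j>c_0\pi_j$, then (4.4) gives $\mathrm{pred}\ge c\alpha\kappa_j/b_j$, which suffices.
- If $\kappa_j=\pi_j$ and $b_j|v|_j\le c_0\pi_j$, the middle inequality of (4.8) gives $M_j(v)\le C|v|_j\le C\,\mathrm{pred}/\alpha$. Since $-M_j(d)\le\mathrm{pred}$, we get $\mathrm{hpred}\le C\,\mathrm{pred}/\alpha$, and (3.4) applies.

Finally, for $\Delta\le\min(c_0,1,\kappa/b_j)$, (4.6) and (3.5) give $\mathrm{pred}\ge c\alpha\kappa\Delta$ and $\mathrm{pred}-\mathrm{ared}\le Cb_j\Delta^2/\alpha$. So all trial steps with $\Delta\le c\alpha^2\kappa/b_j$ are accepted. By (2.5) and induction, $\bar\Delta_j\ge c\alpha^2\kappa/b_j$. Together with (4.6), this proves (4.7). □

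The bound (4.6) allows $\nu_k$ to diverge, and an increase of $\nu$ can raise $\Phi$ by an amount of order $b_k$. The next lemma shows that only a logarithmic part of this amount can be spent on increasing $\varphi$.

**Lemma 4.10.** *Under the hypotheses of Lemma 4.9,*

$$\kappa^2U_k\le C\alpha^{-4}\ln(2b_k/\alpha). \tag{4.9}$$

**Proof.** For a number $W>0$ to be chosen, let

$$H(w)=\begin{cases}w,&0\le w\le W,\\ W+W\ln(w/W),&w>W,\end{cases}\qquad\Psi_j=\varphi_j+H(\nu_{j-1}\|r_j\|).$$

The function $H$ is increasing, concave and continuously differentiable, with $H'\le1$ and $wH'(w)\le W$. The last property gives

$$H(\nu_j\|r_j\|)\le H(\nu_{j-1}\|r_j\|)+W\ln(\nu_j/\nu_{j-1}). \tag{4.10}$$

Let $d$ be the accepted step of iteration $j$, and put

$$w=\nu_j\|r_j\|,\qquad w^+=\nu_j\|r(z_j+d)\|,\qquad F=\varphi(z_j+d)-\varphi_j .$$

By (3.2), the bound on the radii and $d_s\ge-\tau s_j$, we have $F\le C_1\bar\Delta_j$ for a constant $C_1$. Acceptance means that $w^+-w\le-F-\eta\,\mathrm{pred}_j$. Concavity then gives

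$$F+H(w^+)-H(w)\le(1-H'(w))F-\eta H'(w)\,\mathrm{pred}_j. \tag{4.11}$$

If $w\le W$, the right side equals $-\eta\,\mathrm{pred}_j$. If $w>W$, then (2.4), (4.4) and $\|r_j\|\le C$ give

$$H'(w)\,\mathrm{pred}_j\ge\rho W\,\frac{\mathrm{vpred}_j}{\|r_j\|}\ge c_2\alpha W\bar\Delta_j$$

for a constant $c_2$. We choose $W=(C_1+1)/(\eta c_2\alpha)$. The right side of (4.11) is then at most $-\bar\Delta_j$.

The slack update can only decrease $\varphi$ and $\|r\|$. Combining the two cases with (4.10), we obtain

$$\Psi_{j+1}\le\Psi_j+W\ln(\nu_j/\nu_{j-1})-\min(\eta\,\mathrm{pred}_j,\bar\Delta_j).$$

Now sum over $j\le k$. We have $\Psi_0\le C$ because $H(w)\le w$, and $\Psi_{k+1}\ge-C$ by Lemma 3.2. Using (4.7) and then (4.6),

$$c\alpha^3\kappa^2U_k\le C+W\ln(\nu_k/\nu_{-1})\le(C/\alpha)\ln(2b_k/\alpha).\qquad\square$$

We can now assemble the proofs.

**Proof of Theorem 4.2.** Lemmas 3.2, 4.6 and 4.7 give everything except (a) and (b). Under the hypothesis of (b), all the assumptions of [1, Theorem 4.3] hold, and (b) is its third conclusion.

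For (a), let $\sigma=\min(1,\inf\sigma_k)>0$. By Lemma 4.8, all iterations are $\alpha$-regular for one fixed $\alpha$. If $\inf\kappa_k$ were positive, (4.9) would contradict (G). Since every $\kappa_k$ is positive, $\kappa_k\to0$ along a subsequence. Along it, (4.5) shows that $q_k\to0$ and that $t_k$ is bounded. As $r_k\to0$, we eventually have $g_k=r_k-s_k<0$ on this subsequence. □

**Proof of Theorem 4.4.** In the first part we may assume $\sigma\le1$. By Lemma 4.8, (4.9) applies with $\alpha=c\sigma^3$ and $\kappa=c\mu\sigma\epsilon$.

In the second part, each $j\le k$ satisfies either $\|r_j\|>\epsilon$ and $\theta_j>\epsilon\|r_j\|$, or $\sigma_j>\epsilon$ and $\|q_j\|>\epsilon$. By Lemma 4.8, (4.9) applies with $\alpha=c\epsilon^3$ and $\kappa=c\mu\epsilon^2$. □

## 5 A Safeguarded Algorithm

The analysis shows two ways in which the vertical step can drive up the penalty parameter. It can be long compared with $r_k$, or it can meet large positive curvature. We exclude both. The first safeguard is of a kind used for rank-deficient equality constraints in [5].

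**Algorithm S.** Fix $K>0$ and make two changes in Algorithm I.

- In step 1, use $\tilde\Delta=\min(\xi\Delta,K\|r_k\|)$.
- In step 4, reject the step also if $v_x^\top B_kv_x>K\|v_x\|$.

If $r_k=0$, then $v=0$ in both algorithms. If $r_k\ne0$, both changes are inactive for small $\Delta$. Hence each iteration is still finite. Define

$$\sigma_k^+=\min\{\|J_kw\|:w\ge0,\ \|w\|=1\}.$$

**Theorem 5.1.** *Let Algorithm S be applied to (1.2) under Assumptions 3.1. Suppose that $\inf_{k,i}s_k^{(i)}=0$ or $U_k\to\infty$. Then $\{s_k\}$ is bounded, $A_kr_k\to0$, $S_kr_k\to0$, and exactly one of the following situations occurs.*

*(i) The iterates are not asymptotically feasible, $A_kg_k^+\to0$, and $\nu_k\to\infty$.*

*(ii) The iterates are asymptotically feasible, some limit point fails MFCQ, and $\nu_k\to\infty$.*

*(iii) The iterates are asymptotically feasible and every limit point satisfies MFCQ. Then the slacks are bounded away from zero, $\nu_k$ is constant and $g_k<0$ for large $k$, and $\liminf\|q_k\|=0$. If $\{B_k\}$ is bounded, then $q_k\to0$.*

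*Moreover, if $\sigma_j^+\ge\sigma>0$ and (T3) fails for all $j\le k$, then $U_k\le C_\sigma\mu^{-2}\epsilon^{-2}$.*

**Proof.** Lemma 3.2 is unchanged. So is Lemma 3.3, because $\theta_k\le C\|r_k\|$ implies $\tilde\Delta\ge c\min(\bar\Delta,\theta_k)$. The new test is passed whenever $\Delta\le c/b_k$, so Lemma 4.6 holds with $b_k$ in place of $b_k^-$. Thus $\theta_k\to0$.

The proof of Lemma 4.7, restricted to vectors $w\ge0$, yields the three alternatives with MFCQ in place of LICQ. It also shows that $\inf\sigma_k^+>0$ in (iii).

Suppose now that $\sigma_j^+\ge\sigma$ for $j\le k$, where $0<\sigma\le1$. Since $r_j\ge0$, we have $\theta_j\ge\sigma\|r_j\|$, and (3.3) gives $\mathrm{vpred}\ge c\sigma^2\min(\bar\Delta,\|r_j\|)$. The first safeguard and $\|r_j\|\le C$ give $|v|_j\le C\min(\bar\Delta,\|r_j\|)$. So these iterations are $\alpha$-regular with $\alpha=c\sigma^2$, and $|v|_j\le C$. Lemma 4.9 therefore holds without a bound on the radii, since the new test is passed at the small radii considered in its proof.

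For accepted steps, the second safeguard improves (4.8) to $M_j(d)\le C|v|_j\le(C/\alpha)\mathrm{vpred}_j$. Hence $\nu_k\le C/\alpha$, whatever the matrices are. Summing (3.1) and using (4.7) with $\kappa=\min_{j\le k}\kappa_j$, we obtain

$$c\alpha^3\kappa^2U_k\le\eta\sum_{j\le k}\mathrm{pred}_j\le C+\sum_{j\le k}(\nu_j-\nu_{j-1})\|r_j\|\le C/\alpha. \tag{5.1}$$

With (4.5), this proves the last statement of the theorem.

In situation (iii) these estimates hold for all $k$. By Lemma 3.2, $\nu_k$ is eventually constant and the slacks are bounded away from zero. Since $r_k\to0$, it follows that $g_k<0$ for large $k$. The hypothesis now gives $U_k\to\infty$, so $\liminf\|q_k\|=0$ by (5.1).

If $\{B_k\}$ is bounded, then (4.6), (5.1) and the boundedness of $t_k$ give $\sum\|q_k\|\min(\bar\Delta_k,\|q_k\|)<\infty$. By (4.3) and the lower bound on the slacks, $\|q_{k+1}-q_k\|=O(\bar\Delta_k)$. Lemma 4.5 shows that $q_k\to0$. □

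The theorem covers exact Hessians with the primal multipliers $\mu S_k^{-1}e$, which are bounded when the slacks stay away from zero. It also covers BFGS updates of a positive definite $B_0$ that are skipped unless $0<\|y_k\|^2\le K'y_k^\top d_x$, for a fixed $K'$, since then $\|B_{k+1}\|\le\|B_k\|+K'$. For fixed $\mu$, the iteration bound is $O(\epsilon^{-2/(1-p)})$ when $b_k=O((k+1)^p)$ with $0\le p<1$. This is the order obtained in [7] without constraints.

## 6 Necessity of the Growth Conditions

Neither (G) nor the condition $U_k\to\infty$ is affected when $b_k$ is multiplied by a constant larger than one. The next result therefore shows that neither can be weakened. Write $x=(a,y)$ and consider

$$\min\ \tfrac12a^2\quad\text{subject to}\quad y^2-1\le0,\qquad\mu=1. \tag{6.1}$$

**Theorem 6.1.** *Fix any parameters of the algorithm with $\gamma_1\le1$ and $\gamma_2<1$. Let $b_k\ge1$ be a nondecreasing sequence that violates (G). Then there is a run of Algorithm I on (6.1), with constant radius, bounded iterates and positive definite matrices satisfying $\|B_k\|=O(b_k)$, for which*

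$$r_k\to0,\qquad\sigma_k\ge\tfrac34,\qquad\|q_k\|\ge1\quad\text{for all }k.$$

*Every vertical step of this run is optimal, and every horizontal step attains at least the fraction $\gamma_2$ of the optimal reduction. If $\sum1/b_k<\infty$, there is also such a run of Algorithm S.*

**Proof.** We start from $a=2$, $y=\frac12$, $s=\frac34$, where $r=0$. We shall maintain

$$1\le a\le3,\qquad\tfrac14\le y\le\tfrac12,\qquad\tfrac34\le s\le1. \tag{6.2}$$

These bounds give $\sigma_k\ge\frac34$ and $\|q_k\|\ge1$, because $q=(a,2y/s)$.

Choose $\ell\in(0,\frac12]$ so small that $|v|_k,|d|_k\le4\ell$ implies all the trust region constraints and $d_s\ge-\tau s_k$. All the steps below satisfy these bounds. When $r=0$ we have $v=0$, the penalty parameter is unchanged, $d_s=-2yd_y$, and

$$M_k(d)=q^\top d_x+\tfrac12d_x^\top\big(B_k+\operatorname{diag}(0,4y^2/s^2)\big)d_x.$$

We use three kinds of step.

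*Short step.* Let $r=0$ and $0<\omega\le\ell$. Take

$$B_k=\frac{b_k}{\omega a}\big(qq^\top+\operatorname{diag}(0,1)\big).$$

The minimizer of the model is $d_x=(-\omega/b_k,0)$, $d_s=0$. Then $\mathrm{pred}=a\omega/(2b_k)\le\mathrm{ared}$, so the step is accepted, and $r$ remains zero.

*Descent step.* Let $r=0$ and $0<\delta\le\min(\ell,\frac18)$. Take

$$B_k=\operatorname{diag}\Big(\frac a\ell,\ \frac{2y}{s\delta}-\frac{4y^2}{s^2}\Big),$$

which is positive definite by (6.2). The minimizer of the model is $d_x=(-\ell,-\delta)$, $d_s=2y\delta$, and $\mathrm{pred}\ge\ell/2$. The change in $\varphi$ is at most $M_k(d)$, because $a/\ell\ge1$ and $\ln(1+u)\ge u-u^2/2$ for $u\ge0$. The new residual is $\delta^2$. So the step is accepted if

$$\nu\delta^2\le(1-\eta)\ell/2. \tag{6.3}$$

*Ascent step.* This follows a descent step, so that $r=\delta^2$. Take $B_k=\operatorname{diag}(1,N/r^2)$ with $N=288/(1-\gamma_2)$, and

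$$v=-\frac r{4y^2+s^2}\,(0,2y,s^2),\qquad d=(2\ell,0,-r).$$

The step $v$ solves (2.1), has the range space form, and gives $\mathrm{vpred}=r$. Its second component has modulus at least $r/4$, so $M_k(v)\ge N/32$. Moreover $2\ell\le M_k(d)\le4$, while $M_k\ge-a^2/2-1/2\ge-5$ everywhere. By the choice of $N$,

$$\mathrm{hpred}\ge M_k(v)-4\ge\gamma_2\big(M_k(v)+5\big).$$

So $d$ attains at least the fraction $\gamma_2$ of the optimal reduction.

With $R=4/(1-\rho)$, step 3 gives $\nu_k\le\max(R/\delta^2,1.5\nu_{k-1})$ and $\mathrm{pred}\ge\rho\nu_kr\ge2\rho\ell$. The new residual is zero. With $u=r/s$, we have $\mathrm{pred}-\mathrm{ared}=-\ln(1-u)-u-u^2/2\le r$. So the step is accepted if

$$\delta^2\le2(1-\eta)\rho\ell. \tag{6.4}$$

*The schedule.* At an iterate with $r=0$, take a short step if $a>2$. If $a\le2$, take a descent step and then an ascent step. Such a pair increases $a$ by $\ell$, so $a$ stays in $[2-2\ell,2+\ell]$. Number the pairs $i=0,1,\dots$, and in pair $i$ use

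$$\delta_i=\delta_0\Lambda^{-i/2},\qquad\Lambda=\max\Big(4,\frac{2R}{(1-\eta)\ell}\Big).$$

Choose $\delta_0\le\min(\ell,\frac18)$ so small that (6.4) holds and $\nu_{-1}\le R/(\Lambda\delta_0^2)$.

If $\nu\le R/(\Lambda\delta_i^2)$ before pair $i$, then (6.3) holds, and after the pair $\nu\le R/\delta_i^2=R/(\Lambda\delta_{i+1}^2)$. By induction, every step is accepted. The total decrease of $y$ is at most $2\delta_0\le\frac14$. Also $s=1-y^2+r$ with $0\le r\le\frac1{64}$. So (6.2) is maintained, and $r_k\to0$.

*The size of the matrices.* Since (G) fails, $U_k\le\Gamma\ln(2b_k)$ for some $\Gamma$ and all $k$. Choose $\omega\le\min(\ell,\ell/(2\Gamma\ln\Lambda))$. Suppose pair $i$ begins at iteration $k$. Then $a_k\le2$, so the short steps have canceled the gains of the $i$ earlier pairs:

$$i\ell\le\omega U_k\le\omega\Gamma\ln(2b_k).$$

Hence $\Lambda^{2i}\le2b_k$. The two matrices of pair $i$ have norm $O(\delta_i^{-4})=O(\Lambda^{2i})=O(b_k)$. The matrices of the short steps are also $O(b_k)$.

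Finally, if $\sum1/b_k<\infty$, use only short steps, with $\omega\sum1/b_k\le1$. Then $a_k\ge1$ and $v=0$ throughout, so this is also a run of Algorithm S. □

Theorem 5.1 covers the primal multipliers, whereas Corollary 4.3 does not. The following example shows that this difference is real.

**Example 6.2.** Let $\mu=1$, $f=a+\frac12(a^2+y^2)$ and $g=a+\frac12(a+y)^2$. Use the exact Hessian $B_k=I+s_k^{-1}ee^\top$, which corresponds to the multiplier $1/s_k$. Take the Euclidean norm, $\beta=\Delta=1$, $\tau=0.9$, $\eta=0.1$, $\rho=\gamma_1=\frac12$, and any $\gamma_2<1$. With $r_0$ small and $r_0^2/s_0$ large, consider

$$r_k=2^{-k}r_0,\qquad s_k=8^{-k}s_0,\qquad x_k=(r_k-s_k)(1,-1).$$

Here $A_k=(1,0)^\top$. Let $v=-r_k(1,0,s_k^2)/(2+2s_k^2)$, $d=z_{k+1}-z_k$ and $\hat\Delta=1-|v|_k$. Then $\mathrm{vpred}=r_k/2$, the step $v$ is admissible, and the trust region constraints hold.

We have $M_k(d)=\frac{161}{128}+O(r_k)$, $M_k(v)\ge r_k^2/(32s_k)-1$, and $M_k\ge-2$ everywhere. Since $r_k^2/s_k$ is large and increasing, the horizontal condition holds. By (2.4), $\mathrm{pred}\ge M_k(d)\ge1.2$, while $\mathrm{pred}-\mathrm{ared}=\ln8-\frac{161}{128}<0.83$. So Algorithm I accepts every step.

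The iterates converge to $x=0$. This point satisfies LICQ but is not a Karush–Kuhn–Tucker point of (1.1), because $\nabla f(0)=\nabla g(0)\ne0$.

## 7 Overall Algorithm

To solve (1.1), choose positive sequences $\mu_l\to0$ and $\epsilon_l\to0$. For each $l$, run Algorithm I or Algorithm S with $\mu=\mu_l$, starting from the last point found, until (T3) holds with $\epsilon=\epsilon_l$. Call the resulting point $(x^l,s^l)$. Stationarity along a subsequence is all that this scheme requires, so [1, Theorem 5.1] extends as follows.

**Theorem 7.1.** *Let $f$ and $g$ be continuously differentiable on $\mathbf R^n$, and let Assumptions 3.1 hold for each inner run. For Algorithm I, suppose that any infinite inner run with $\inf\sigma_k>0$ satisfies the hypothesis of Theorem 4.2(iii)(a) or (b). For Algorithm S, suppose that any infinite inner run satisfies the hypothesis of Theorem 5.1. Then one of the following occurs.*

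*(A) Some inner run is infinite, and it is in situation (i) or (ii) of the corresponding theorem.*

*(B) All inner runs terminate, and every limit point of $\{x^l\}$ is feasible. Every such limit point that satisfies MFCQ is a Karush–Kuhn–Tucker point of (1.1).*

**Proof.** For an infinite run of Algorithm I, the hypothesis implies (4.1). For either algorithm, situation (iii) would make (T3) hold after finitely many iterations. So an infinite run gives (A).

Otherwise let $x^l\to\hat x$ along a subsequence. Then $s^l\to-g(\hat x)\ge0$. The multipliers $\lambda^l=\mu_l(S^l)^{-1}e$ are positive, their inactive components tend to zero, and $\nabla f(x^l)+A(x^l)\lambda^l\to0$. If they were unbounded, a limit point of $\lambda^l/\|\lambda^l\|$ would contradict MFCQ. Hence they have a limit point, which is a Lagrange multiplier at $\hat x$. □

## 8 Final Remarks

The growth of the Hessians matters to Algorithm I only when the scaled constraint matrices $J_k$ remain uniformly of full rank. In that case the exact threshold, for bounded radii, is (G). It is strictly stronger than the condition of unconstrained optimization, and the gap is caused by the update of the penalty parameter. The safeguards of §5 close this gap.

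Our results have some limits. When the matrices are unbounded in situation (iii), we prove stationarity only along a subsequence, as is also the case in [12, 13]. The examples for Algorithm I use inexact steps, and we do not know whether (G) remains necessary when all subproblems are solved exactly. We have not tried to reduce the exponents in Theorem 4.4. Finally, like the analysis in [1], ours treats inequality constraints and the primal form of the barrier Hessian. Equality constraints and primal-dual models remain to be studied.

## References

[1] R.H. Byrd, J.C. Gilbert, and J. Nocedal (1996). "A trust region method based on interior point techniques for nonlinear programming". INRIA Rapport de recherche 2896. Revised version in *Mathematical Programming*, Vol. 89 (2000), pp. 149–185. Numbered statements refer to the report.

[2] R.H. Byrd, M.E. Hribar, and J. Nocedal (1999). "An interior point algorithm for large-scale nonlinear programming". *SIAM Journal on Optimization*, Vol. 9, pp. 877–900.

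[3] L. Chen and D. Goldfarb (2006). "Interior-point $\ell_2$-penalty methods for nonlinear programming with strong global convergence properties". *Mathematical Programming*, Vol. 108, pp. 1–36.

[4] F.E. Curtis, N.I.M. Gould, D.P. Robinson, and Ph.L. Toint (2017). "An interior-point trust-funnel algorithm for nonlinear optimization". *Mathematical Programming*, Vol. 161, pp. 73–134.

[5] F.E. Curtis, J. Nocedal, and A. Wächter (2009). "A matrix-free algorithm for equality constrained optimization problems with rank-deficient Jacobians". *SIAM Journal on Optimization*, Vol. 20, pp. 1224–1249.

[6] Y.-H. Dai, X.-W. Liu, and J. Sun (2018). "A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs". arXiv:1807.02900.

[7] Y. Diouane, M.L. Habiboullah, and D. Orban (2024). "Complexity of trust-region methods in the presence of unbounded Hessian approximations". Preprint.

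[8] Y. Fang, J. Kim, S. Na, J. Demmel, and J. Lavaei (2026). "A trust-region interior-point stochastic sequential quadratic programming method". arXiv:2603.10230.

[9] O. Hinder and Y. Ye (2018). "Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints". arXiv:1807.00404.

[10] G. Leconte and D. Orban (2023). "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization". arXiv:2312.15151.

[11] Y. Pei, J. Guo, and D. Zhu (2024). "An adaptive cubic regularisation algorithm based on interior-point methods for optimization with general inequality constraints". arXiv:2410.21070.

[12] M.J.D. Powell (1984). "On the global convergence of trust region algorithms for unconstrained minimization". *Mathematical Programming*, Vol. 29, pp. 297–303.

[13] Ph.L. Toint (1988). "Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space". *IMA Journal of Numerical Analysis*, Vol. 8, pp. 231–252.

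[14] Y. Yuan (1985). "Conditions for convergence of trust region algorithms for nonsmooth optimization". *Mathematical Programming*, Vol. 31, pp. 220–228.
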